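# Room to Permute: Trading Area for Moves in Globally Controlled Robot Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm of tiny robots can be driven by a single field that slides every robot until it is blocked. Becker, Demaine, Fekete and McLurkin showed that well-placed obstacles carry out any permutation of an $n\times n$ matrix of $N$ robots in four such moves, using area $O(N^2)$. We ask how much area a given number of moves requires.

We prove that with $2t+2$ moves, almost every permutation needs area $\Omega(N^{1+1/t}/\log^6N)$. The four-move design is therefore optimal up to logarithmic factors. When $n$ is a power of two, we give nearly matching constructions. For fixed $0<\varepsilon\le1/2$, the worst-case number of moves in area $N^{1+\varepsilon}$ is $2/\varepsilon+O(1)$. There is also a threshold at area $\Theta(N\log N)$, where a constant factor of extra room lowers the number of moves from $\Theta(N\log N)$ to $\Theta(\log N)$. Below the threshold, one workspace of linear area serves all permutations with an asymptotically optimal worst-case number of moves.

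## I. Introduction

Micro-robots are often too small to carry their own motors or controllers. They are steered together by gravity or by a magnetic field, and obstacles make them behave differently from one another. Two resources limit this approach: the number of times the field changes direction, and the area over which it must be maintained.

Becker et al. [1] rearrange a matrix of $N$ robots arbitrarily in four moves. Their workspace has area $(3N+1)^2$, and almost all of it is empty. This suggests the following problem: *Given a budget of $k$ moves, how much room does it take to permute a matrix of robots?*

We show that for fixed $k$ the area per robot is roughly $N^{2/k}$. Counting obstacle placements gives a lower bound of only about $N^{1/k}$. The factor two comes from the geometry: it takes one move to separate robots from their neighbors and another to carry them far.

### A. Problem Definition

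We use the model of [1].

1. A *workspace* is a rectangle of grid cells enclosed by a wall. Some cells are fixed obstacles. The *area* is the number of cells in the rectangle.
2. There are $N$ labeled unit-square robots. A *move* $u$, $r$, $d$ or $l$ slides all of them up, right, down or left until they are blocked.
3. The robots start as a solid matrix, which is $n\times n$ unless stated otherwise. A workspace and a move sequence *realize* a permutation if the robots end as a solid matrix of the same shape, permuted accordingly. The final matrix may lie anywhere.

A *lane* is a maximal horizontal or vertical run of obstacle-free cells. In a move, the robots in a lane parallel to the move form a *train*. They keep their order and end packed against one end of the lane.

Let $T(N,A)$ be the least $k$ such that every permutation of the $n\times n$ matrix is realized by at most $k$ moves in some workspace of area at most $A$. The workspace may depend on the permutation. Logarithms without a stated base are binary.

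**Theorem 1.** *There is a constant $C$ with the following property. Fix $0<\varepsilon\le 1/2$ and $\delta>0$, and let $n$ be a sufficiently large power of two.*

*(a) $\;2/\varepsilon+1\le T(N,N^{1+\varepsilon})\le 2/\varepsilon+23$.*

*(b) If $A=\lambda N\log N$ with $\lambda\ge C$, then $T(N,A)=\Theta(1+\log N/\log\lambda)$.*

*(c) If $CN\le A\le(1-\delta)N\log N$, then $T(N,A)=\Theta(N\log N)$. A single workspace attains the upper bound for all permutations.*

The lower bounds hold for all large $n$. For all large $n$ we also show that the worst-case area is $N^{2+o(1)}$ for four moves and $N^{3/2+o(1)}$ for six. For a $1\times N$ matrix and any fixed $k\ge3$, it is $N^{1+1/\lfloor(k-1)/2\rfloor+o(1)}$.

Section II reviews related work. Section III gives the constructions, and Section IV proves the lower bounds and Theorem 1. Section V lists open problems.

## II. Related Work

*1) Matrix permutations.* The four-move design comes from [1], [2]; see also the journal version [3]. Zhang, Chen, Qi and Balkcom [4] reduced the area at the cost of more moves. The closest work is by Fekete, Friemel, Reinhardt and Scheffer [5]. They implement binary radix sort, which permutes a single row in $O(\log N)$ moves and area $O(N\log N)$. They handle a square matrix by flattening it into a row, which takes area of order $N^{3/2}$.

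The table compares the bounds for square matrices. The earlier bounds are quoted from [5, Table 1]. A star marks results that assume $n$ is a power of two.

| Workspace serves | Moves | Area | Source |
|---|---|---|---|
| one permutation | $4$ | $O(N^2)$ | [1], [3] |
| one permutation | $11$ | $O(N^{3/2})$ | [4] |
| one permutation | $O(\log N)$ | $O(N^{3/2})$ | [5] |
| one permutation | $6$ | $O(N^{3/2})$ | Theorem 5 |
| one permutation | $O(\log N)$ | $O(N\log N)$ | Theorem 7\* |
| one permutation | $2t+21$, $3\le t\le\log N$ | $O(N^{1+1/t}\log^4N)$ | Theorem 9\* |
| all permutations | $O(N^2)$ | $O(N)$ | [4], [5] |
| all permutations | $O(N\log N)$ | $O(N^{3/2})$ | [5] |
| all permutations | $O(N\log N)$ | $O(N)$ | Theorem 10\* |

The workspaces of [5] have no holes, and ours do not have this property. A workspace that serves all permutations is known to need $\Omega(N\log N)$ moves [5]. We know of no earlier superlinear lower bound on area for this problem.

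*2) Switching networks and routing.* We borrow the three-stage decomposition of Clos [6], the network of Beneš [7], and the idea of balancing load through random intermediate positions from Valiant and Brebner [8]. Our lower bounds count realizable permutations, as Aggarwal and Vitter do for external memory [9]. The main new ingredients are a way to take a solid matrix apart without flattening it (Lemma 6) and a short encoding of robot motion (Theorem 12).

## III. Matrix Permutations

We build each workspace in the order in which the robots traverse it. *New* rows lie below everything built so far, and *new* columns lie to its right. Obstacles placed there do not affect earlier moves.

Robots are *free to fall* if no obstacle placed so far lies below any of them in its column. They are *free to slide* if none lies to the right of any of them in its row. The *transpose* of a device is its image under the reflection that exchanges $r$ with $d$ and $l$ with $u$.

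### A. Designing a Workspace for a Single Row

The basic operation takes two moves. We call it a *pass*.

**Lemma 2.** *Let the robots stand in distinct columns, free to fall into a strip of $2q$ empty rows. Split them into at most $q$ classes. Give each class an interval of columns, equal to it in size and lying to the right of its robots. Suppose the intervals are disjoint, and no robot stands in an interval or in the column just after one.*

*Then obstacles in the strip make $\langle d,r\rangle$ move each class onto its interval, preserving its left-to-right order. Afterwards no obstacle of the strip lies below a robot. Obstacles are used only in the robots' original columns and in the columns just after the intervals.*

*Proof.* Number the classes by their intervals from left to right, and number the rows from the top. Put an obstacle in row $2j$ beneath each robot of class $j$. Put a stopper in row $2j-1$ just after interval $j$.

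Each original column contains exactly one obstacle, so $d$ brings class $j$ to row $2j-1$. That row contains only its stopper, so $r$ packs the class onto its interval. The only obstacle that can lie in a column of interval $j$ is the stopper of class $j-1$, which is higher. ∎

By symmetry there is also a leftward pass $\langle d,l\rangle$. Chaining passes gives a radix-$q$ version of the sorting method of [5], which we call a *sorter*.

**Lemma 3.** *Let $\ell$ robots stand in consecutive columns, free to fall, with keys in $\{0,\dots,q^s-1\}$. Then $s$ passes sort them stably by key. One more pass moves them, in order, to $\ell$ consecutive exit columns. The exit columns do not depend on the keys and contain no obstacle of the device. The device is $O(\ell)$ columns wide.*

*Proof.* Let the robots start in columns $[0,\ell)$. Pass them alternately right to $[\ell,2\ell)$ and left to $[0,\ell)$. In pass $i$, the class of a robot is the $i$th least significant base-$q$ digit of its key, and the classes get consecutive intervals in increasing order. This is radix sort, and it puts obstacles only in columns $-1,\dots,2\ell$. The last pass has a single class and moves it to $[2\ell+1,3\ell]$. ∎

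**Theorem 4.** *For every integer $t\ge1$, any permutation of a $1\times N$ matrix can be realized in $2t+1$ moves and area $O(tN^{1+1/t})$.*

*Proof.* Sort by target position with $t$ passes and $q=\lceil N^{1/t}\rceil$. Then drop the robots onto the bottom wall. ∎

Flattening a square matrix leads to a six-move design.

**Theorem 5.** *Any permutation of an $n\times n$ matrix can be realized in six moves and area $O(N^{3/2})$.*

*Proof.* The sequence is $\langle r,d,r,d,r,d\rangle$.

**(Move 1)** Take $n$ consecutive intervals of $n$ new columns, and stop the $i$th row from the top in the $i$th interval. The robots now have distinct columns and are free to fall.

**(Moves 2–3)** Sort the robots by target column, using one pass with $q=n$.

**(Move 4)** Add $2n$ new rows. Put an obstacle in row $2j$ beneath each robot whose target is the $j$th row from the top.

**(Move 5)** Slide the robots against a wall that lies beyond $n$ new columns. Each target row is now packed in the correct order.

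**(Move 6)** Drop these rows onto the bottom wall.

The workspace has width $O(N)$ and height $O(n)$. ∎

### B. Designing a Workspace without Flattening

To use less area, we run many sorters in parallel. The difficulty is that every row of a solid matrix carries robots, so there is no room for obstacles between them. We make room by stopping a few rows early, in the order given by a binomial tree.

Let $m=2^\mu\ge2$. For $0<\beta<m$, let $2^{\nu(\beta)}$ be the largest power of two dividing $\beta$, and put $\nu(0)=\mu$. The *parent* of $\beta>0$ is $\beta-2^{\nu(\beta)}$. It is the largest $\gamma<\beta$ with $\nu(\gamma)>\nu(\beta)$. Each $\beta$ has $\nu(\beta)$ children, and these have distinct values of $\nu$.

A *band* is a set of consecutive rows. Its lowest two rows are its *first* and *second base rows*, and the others are its *upper rows*.

**Lemma 6.** *Let the robots be free to slide, with at most $b$ in each row. Suppose they lie in $m$ disjoint bands, numbered $0,\dots,m-1$ from the bottom, each with at most $w$ upper rows. Suppose the base rows of band $0$ hold no robots.*

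*Then obstacles in $O((w+\mu)b)$ new columns make $\langle r,d,r\rangle$ gather the robots into $m$ trains. Train $\beta$ lies in the second base row of band $\beta$. It consists of the robots from the upper rows of band $\beta$ and from the base rows of its children. The trains are free to fall, and their fronts are in a common column.*

*Proof.* Create *bays* $1,\dots,2\mu+w$ from left to right, each of $b+1$ new columns. Write $z(\beta)=\mu-\nu(\beta)$. Assign bays to the rows of band $\beta$ as follows:

- the second base row gets bay $2z(\beta)-1$, if $\beta>0$;
- the first base row gets bay $2z(\beta)$, if $\beta>0$;
- the $i$th upper row gets bay $2\mu+i$.

Give each of these rows a stopper in the last column of its bay. Extend the stopper of each first base row into a *floor* that runs to the end of the last bay. Give the first base row of band $0$ a floor through all bays. The floor of band $\gamma$ thus spans exactly the bays numbered above $2z(\gamma)$.

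**(Move 1)** The robots of each row stop within the first $b$ columns of its bay.

**(Move 2)** The only obstacles in these columns are floors. Robots from an upper row land on the floor of their own band. Robots from a base row of band $\beta$ fall to the nearest lower band $\gamma$ with $z(\gamma)<z(\beta)$, which is the parent of $\beta$. Rows that land on the same floor have different bays, so no robot lands on another. Every robot now stands in a second base row, with no obstacle of the bays to its right.

**(Move 3)** Put one more stopper in each second base row, all in the column $(w+2\mu)b+2$ places beyond the last bay. The robots slide off the floors and pack against these stoppers. ∎

Suppose the robots fill $mh$ consecutive rows, where $h\ge4\mu$. Add two empty rows at the bottom, and give band $\beta$ exactly $h-2\nu(\beta)\ge h/2$ upper rows. Since $\sum_\beta\nu(\beta)=m-1$, the bands use exactly $mh+2$ rows. Every train then receives exactly $h$ of the original rows. We call this *even gathering*.

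**The four-stage layout.** Let $n$ be a large power of two, and let $2\le q\le\lceil N^{1/3}\rceil$ be an integer. Put $s=\lceil\log_qN\rceil$. Let $h$ be the least power of two with $h\ge4q(s+1)$, and put $m=n/h$. Then
$$4\log N\le h=O(qs),\qquad m\ge2.$$

A *stage* gathers the robots into trains and then runs the same number of passes, at most $s+1$, on every train. Each band we use has at least $h/2$ upper rows. Hence there are at least $h/2\ge2q(s+1)$ empty rows between consecutive trains, and we add $h/2$ rows under the lowest train. The passes of each train fit into the rows just beneath it.

The trains are aligned, so they share their exit columns, and these contain no obstacles. At the end of a stage the robots are therefore free to fall, which is the input condition of a transposed stage. We alternate the two orientations.

- **Stage 1** evenly gathers the $n$ rows into $m$ horizontal trains of $hn$ robots and applies sorters.
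- **Stage 2** evenly gathers the $hn$ exit columns, each holding $m$ robots, into $n$ vertical trains of $n$ robots and applies sorters.
- **Stage 3** evenly gathers the $n$ exit rows into $m$ horizontal trains of $hn$ robots and applies sorters.
- **Stage 4** gathers as Stage 2 does and has no passes. A final move $r$ pushes its $n$ vertical trains together into an $n\times n$ matrix.

Stage 4 is a fixed bijection from the places in the sorted trains of Stage 3 to the cells of the matrix. The desired permutation therefore prescribes for each robot a train of Stage 3, which we call its *destination*, and a place in that train. Each destination has $hn$ robots. The sorters of Stage 3 can produce any order, so it suffices to bring every robot to its destination.

**Theorem 7.** *Let $n$ be a large power of two and let $2\le q\le\lceil N^{1/3}\rceil$. Any permutation of the $n\times n$ matrix can be realized in $O(\log_qN)$ moves and area $O(qN\log_qN)$.*

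*Proof.* Form a bipartite multigraph with one edge per robot, joining its train in Stage 1 to its destination. This graph is $hn$-regular. By König's edge-coloring theorem, it is a union of $hn$ disjoint perfect matchings. In Stage 1, sort each train by the index of the matching. Every exit column then holds exactly one robot for each destination.

Each train of Stage 2 therefore holds exactly $h$ robots for each destination. Sort it so that these robots occupy the $h$ exit rows that Stage 3 gathers into that destination.

Each stage takes $O(s)$ moves. Stages 1 and 3 add $O(hn)$ columns and $O(h)$ rows. Stages 2 and 4 add $O(hm)=O(n)$ rows and $O(h)$ columns. The area is $O(hN)$. ∎

This design uses about $3s$ moves when $s$ is a large constant. To reach $2s+O(1)$, we replace the sorting in Stage 1 by a random rotation. The loads in Stage 2 are then uneven, so we need a device that can leave gaps. We call it a *distributor*.

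**Lemma 8.** *Let a train be free to fall, with keys in $\{0,\dots,m-1\}$ and at most $w$ robots per key. Then $\lceil\log_qm\rceil$ passes, in $O(wm\lceil\log_qm\rceil)$ columns, move the robots of each key into a block of $w$ consecutive exit columns. The blocks contain no obstacles, and each is followed by two columns without robots. Their positions depend only on $q,w,m$ and the front of the train.*

*Proof.* Take a rooted ordered tree in which each node has at most $q$ children and the leaves are the keys, all at depth $\lceil\log_qm\rceil$. Let $a_v$ be the number of leaves in the subtree of $v$. Give each non-root node $v$ an interval of $wa_v+2$ columns. Lay these intervals out in preorder, to the right of the train and its stopper.

The robots start at the root. In each pass, split the robots at a node according to which child's subtree contains their key. Pack the class of child $v$ against a stopper in column $wa_v+1$ of its interval. The class fits, and Lemma 2 applies. Subtrees of equal depth occupy disjoint ranges of columns, so they can share one strip. In the interval of a leaf, the first $w$ columns never receive an obstacle. ∎

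**Theorem 9.** *Let $n$ be a large power of two and let $3\le t\le\log N$ be an integer. Any permutation of the $n\times n$ matrix can be realized in at most $2t+21$ moves and area $O(N^{1+1/t}\log^4N)$.*

*Proof.* Use the four-stage layout with $q=\lceil N^{1/t}\rceil$, so that $s\le t$. Put $w=h(\log N+2)$.

**(Stage 1)** Rotate each train cyclically by an independent, uniformly random offset. A rotation is a stable sort with two keys, so this takes two passes including the exit pass.

Fix a destination and a train of Stage 2. Let $hY$ be the number of robots with that destination in that train. Each robot lands in a uniformly random exit column, so $\mathbb E[hY]=hn\cdot h/(hn)=h$. The trains of Stage 1 contribute independently, and each contributes at most $h$ robots. Since $2^x\le1+x$ on $[0,1]$, we get $\mathbb E[2^Y]\le e$. Hence
$$\Pr[hY\ge w]\le \frac{e}{4N}.$$
There are $mn\le N$ pairs of a destination and a train. We can therefore fix offsets for which every such count is below $w$.

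**(Stage 2)** Replace the sorters by transposed distributors, using the destination as the key.

**(Stage 3)** Each block of $w$ exit rows forms a band together with the two robot-free rows below it. Apply Lemma 6 to these bands with $b=n$, in place of even gathering. All base rows are empty, so each train receives exactly the robots of one destination. Sort each train, and finish with Stage 4.

The four gatherings and the final push take 13 moves. Since $m\cdot hn=N$, the number of passes is
$$2+\lceil\log_qm\rceil+\lceil\log_q(hn)\rceil+1\le t+4.$$
This gives at most $2t+21$ moves. The width is $O(wn)=O(qtn\log N)$, and the height is $O(n+twm)=O(tn\log N)$. The area is $O(qt^2N\log^2N)$, which is within the stated bound. ∎

### C. Designing a Workspace for Arbitrary Permutations

We use the following theorem of Beneš [7]. Every permutation of $\{0,1\}^j$ is a product of $2j-1$ *layers*, where a layer exchanges some pairs of strings that differ only in one fixed bit position.

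**Theorem 10.** *If $n$ is a power of two, there is a workspace of area $O(N)$ in which every permutation of the $n\times n$ matrix can be realized in $O(N\log N)$ moves.*

*Proof.* Lemma 2 also applies to vertical stacks of at most $n$ robots, provided that the stacks in a class have equal height. To see this, replace each odd row of the strip by $n$ rows and each stopper by a wall of height $n$.

**(Gadgets)** The following gadgets each take $O(1)$ moves and fit in an $O(n)\times O(n)$ box.

- *Shift* rotates the columns cyclically by one place. Use one pass whose classes are the last column and the remaining columns, then drop the stacks onto a floor.
- *Unshuffle* puts the even columns before the odd ones, in the same way. This rotates the bits of the column index.
- *Swap* exchanges the first two robots of the bottom row. First slide the matrix right, stop the upper $n-1$ rows, and let the bottom row travel $n+1$ columns further. Next use a pass with three classes, in this order: the tall stacks, the second robot of the bottom row, and the rest of that row. Finally, as in Moves 4–6 of Theorem 5, drop the tall stacks to one level and the single robots to a lower one, slide both against a wall, and drop them onto a floor.

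Their transposes act on rows, so there are six gadgets in all. By adding a drop onto a floor or a slide off it, we may assume that the matrix enters and leaves each box by falling.

**(Selection)** Place the six boxes side by side under a binary tree of platforms, as in [3, Theorem 3]. The matrix moves as a rigid block. On each platform, $l$ or $r$ slides it off one end and against a wall, and $d$ drops it to the next level. After leaving a gadget it falls to the bottom wall. The moves $\langle l,u,r,d\rangle$ return it to the top platform through an empty margin of width $n$. Any sequence of gadgets can thus be applied, at $O(1)$ moves each, in area $O(N)$.

**(Routing)** Index a cell by the $\log N$ bits of its row and column. Consider a layer for the lowest column bit. Apply $n$ column shifts and then one row shift, and do this $n$ times. Every horizontally adjacent pair visits the position of Swap, and we apply Swap there if the layer exchanges that pair. The shifts cancel overall, so the layer takes $O(N)$ moves.

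For any other column bit, use Unshuffle to make it the lowest bit, and complete the rotation afterwards. This adds $O(\log n)$ moves. Row bits use the transposed gadgets. The $2\log N-1$ layers take $O(N\log N)$ moves in total. ∎

## IV. Complexity

We now show that these designs leave little room for improvement. In this section $n$ need not be a power of two. A direct count locates the threshold.

**Theorem 11.** *For fixed $\delta>0$ and $A\le(1-\delta)N\log N$, we have $T(N,A)\ge(\delta/2-o(1))N\log N$. For large $N$ and $A=\lambda N\log N$ with $\lambda\ge2$, we have $T(N,A)>\log N/(8\log\lambda)$.*

*Proof.* There are at most $A^3$ choices for the rectangle and the start position, and at most $4^{k+1}$ sequences of at most $k$ moves. A rectangle has at most $2^A$ obstacle sets. Since $\log N!=N\log N-O(N)$, the first claim follows.

For the second, suppose that $T(N,A)\le\kappa:=\log N/(8\log\lambda)$. Then $\kappa\ge1$, so $A\le N^2$. Deleting the obstacles that never stop a train does not change the motion, and it leaves at most $\kappa N$ obstacles. The number of obstacle sets of at most this size is at most
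$$\left(\frac{eA}{\kappa N}\right)^{\kappa N}=(8e\lambda\log\lambda)^{\kappa N}\le\lambda^{7\kappa N}=N^{7N/8}.$$
Multiplying by $A^34^{\kappa+1}$ still gives less than $N!$, a contradiction. ∎

This count allows each robot to meet a freely placed obstacle in every move. To obtain the correct exponent, we show that a whole run of consecutive moves in short, lightly loaded lanes is worth little more than one of them.

**Theorem 12.** *There is a constant $c>0$ such that the following holds for all large $N$, every integer $t\ge1$, and matrices of shape $n\times n$ or $1\times N$. At most $2^{-N}N!$ permutations can be realized with at most $2t+2$ moves in workspaces of area at most*
$$A=\frac{c\,N^{1+1/t}}{\log^6N}.$$

*Proof.* Take $c\le1$, so that $A\le N^2$. We may assume $A\ge N$, which implies $t\le\log N$. Put
$$L=\lceil\log N\rceil,\qquad k=2t+2\le4L,\qquad \rho=LA/N.$$
Fix a workspace and a sequence of at most $k$ moves that realize a permutation. Measure coordinates from a corner of the initial matrix. We construct a short record from which the permutation can be recovered without knowing the obstacles.

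**(Step 1) Major trains and excursions.** Call a train *major* if it has at least $L$ robots or its lane has at least $\rho$ cells, and *minor* otherwise. Parallel lanes are disjoint, so each move has at most $N/L+A/\rho=2N/L$ major trains.

An *excursion* of a robot is a maximal run of consecutive moves in which it belongs to minor trains. The *origin* of the excursion is the robot's position at the start of the run. Its *scale* is the power of two $D$ for which the longest lane used in the run has length in $[D,2D)$. Thus $1\le D<\rho$. During the excursion, the robot stays within distance $2kD$ of the origin. All distances are in the maximum norm.

**(Step 2) Excursions cannot crowd together.** Call an excursion of scale $D$ *near* a cell if its origin is within distance $4kD$ of that cell. We claim that only $O(k^3L\rho)$ excursions are near any given cell.

Fix $D$. Every near excursion of scale $D$ uses a lane of length in $[D,2D)$, and this lane lies within distance $8kD$ of the cell. Parallel lanes are disjoint, so the number of such lanes is at most
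$$2(16kD+1)^2/D=O(k^2D).$$
In each of the at most $k$ moves, a minor train in such a lane has fewer than $L$ robots. Hence there are $O(k^3LD)$ near excursions of scale $D$. Summing over the powers of two below $\rho$ proves the claim.

**(Step 3) The record.** We write down:

1. the move sequence;
2. for each robot and move, whether the robot is in a major train;
3. for each move and each major train, its number of robots and the cell where its front stops;
4. for each excursion, its scale and a *hint*;
5. for each move, a *merge string* of at most $N$ bits.

Hints and merge strings are defined in the next step.

**(Step 4) Decoding.** We show by induction on $i$ that the record determines the position after move $i$ of every robot that is in a major train in that move. By symmetry, let move $i$ be horizontal. Let $M$ be the set of these robots, which is known from item 2.

It suffices to recover the row of each robot of $M$ and the left-to-right order within each row. Item 3 then cuts each row's list into trains and gives their positions.

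Call a robot of $M$ *returning* if one of its excursions ended with move $i-1$, and *settled* otherwise. The position of a settled robot before move $i$ is known, either initially or by induction. For the same reason, we know the origin $o_p$ of the excursion that a returning robot $p$ has just finished. Its scale $D_p$ is in the record.

Process the returning robots in order of nonincreasing scale, breaking ties by label. For each row, maintain the ordered list of the robots processed so far that lie in it. Suppose that $p$ is next. Call an earlier robot $p'$ *near* if
$$\|o_{p'}-o_p\|_\infty\le4kD_{p'},$$
and *far* otherwise. The decoder can list the near robots, and by Step 2 there are $O(k^3L\rho)$ of them.

Suppose a far robot $p'$ is in the same row as $p$. Their two displacements from their origins total at most $2kD_p+2kD_{p'}\le4kD_{p'}$. The origins thus differ vertically by at most $4kD_{p'}$. Since $p'$ is far, they differ horizontally by more than $4kD_{p'}$. So $p$ and $p'$ have the same left-to-right order as their origins.

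Let $p^-$ be the immediate left neighbor of $p$ among the earlier robots in its row, if there is one. There are two cases.

- If $p^-$ exists and is near, the hint names it in the list of near robots. This gives the row of $p$ and its place in that row's list.
- Otherwise, the hint gives the row of $p$ relative to $o_p$, which has at most $4k\rho+1$ values. The decoder inserts $p$ just after the last far robot in that row whose origin is to the left of $o_p$. If there is none, it inserts $p$ first. This is correct by the preceding paragraph.

A hint therefore has $O(k^3L\rho)$ possible values.

We now know, in each row, the order of the returning robots and the order of the settled robots. The merge string lists $M$ row by row, from left to right, and states the type of each robot. This determines how the two orders interleave and completes the induction.

**(Step 5) At most $t$ hints per robot.** First let the matrix be square. Since $n\ge L$, all trains in the first and last moves are major. The record therefore determines all final positions. Excursions lie within the at most $2t$ other moves, and two excursions of one robot are separated by at least one move. So each robot has at most $t$ excursions.

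Now let the matrix be a single row. Of two consecutive parallel moves, the first can be deleted. An initial horizontal move only translates the matrix, so we delete it and start from the translated position. We also delete a final horizontal move. The robots then still end in one row, and their left-to-right order gives the permutation. Unless no moves remain, the sequence now alternates and begins and ends vertically. It has at most $2t+1$ moves.

Apply the ordering procedure of Step 4 once more after the last move, with $M$ consisting of all robots. If a robot's last excursion consists of the final vertical move alone, its column is already known. Treat it as settled, and record no scale or hint for that excursion. A robot has at most $t+1$ excursions, and if it has $t+1$, the last one is of this kind. So again each robot needs at most $t$ scales and hints.

**(Step 6) Counting.** A major train has $N^{O(1)}$ possible descriptions, and each move has at most $2N/L$ major trains. Items 1, 2, 3 and 5 therefore have $2^{O(kN)}=2^{O(tN)}$ possible values in total. A scale together with a hint has
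$$O(L)\cdot O(k^3L\rho)=O(L^6A/N)$$
possible values. For an absolute constant $C_0$, the number of records is thus at most $(C_0L^6A/N)^{tN}$.

Choose $c$ small enough that $C_0L^6A/N\le N^{1/t}/(2e)$. The number of records is then at most $(N/2e)^N\le2^{-N}N!$. ∎

For $t=1$, Theorem 12 shows that the quadratic area in [1] is necessary up to logarithmic factors. For $t=2$ it does the same for Theorem 5, and for every fixed $t$ it does so for Theorem 4.

*Proof of Theorem 1.* (a) Apply Theorem 12 with $t=\lceil1/\varepsilon\rceil-1$. Since $1/t>\varepsilon$, at least $2t+3\ge2/\varepsilon+1$ moves are needed. Apply Theorem 9 with $t=\lfloor1/\varepsilon\rfloor+1\ge3$. Since $1/t<\varepsilon$, the workspace fits, and it uses at most $2/\varepsilon+23$ moves.

(b) The lower bound follows from Theorem 11 and $T(N,A)\ge1$. The area in Theorem 7 is at most $C_1qN\log N$ for a constant $C_1$. For $\lambda\ge2C_1$, take $q=\min\{\lfloor\lambda/C_1\rfloor,\lceil N^{1/3}\rceil\}$. The number of moves is $O(\log_qN)=O(1+\log N/\log\lambda)$.

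(c) Combine Theorems 10 and 11. ∎

## V. Conclusions

We studied how area and moves trade against each other when a matrix of robots is permuted by global signals. For square matrices whose side is a power of two, radix sorting is optimal to within an additive constant number of moves at each fixed area exponent in $(1,3/2]$. Below area $(1-\delta)N\log N$, the obstacles cannot store a typical permutation, and tailoring the workspace to it saves at most a constant factor in the worst case.

Several gaps remain. Theorems 9 and 12 differ by logarithmic factors in area and by 19 moves. The threshold is located only up to a constant factor. Theorems 7, 9 and 10 are proved only when $n$ is a power of two.

Our passes also rely on isolated obstacles. It would be useful to know which parts of the tradeoff survive in the hole-free workspaces of [5], since only hole-free workspaces can be assembled by the methods considered there.
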